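\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\real}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ball}{\mathcal{B}_\Delta}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\midp}{mid}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{A Short Proof of Recursive Feasibility for a Corrected
  Interval Output-Feedback MPC Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This paper revisits the theorem of Brown, Khajenejad, Suresh and
  Mart{\'\i}nez that their interval output-feedback model predictive
  controller is recursively feasible and satisfies its constraints. As
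  printed, the theorem is false: its hypotheses admit a scalar plant
  that no controller can keep safe. We give a short, self-contained
  proof of both conclusions for a corrected version. The plants are
  the same, with Jacobian bounded on the constraint set, and the
  terminal set is still only nominally invariant. We add an input
  margin for the terminal controller and make explicit the bound on
  prediction widths that the original terminal assumption
  presupposes. In the scheme, we correct two signs, clip the point
  estimate to the interval estimate, and ask the last predicted box
  only to meet the terminal set. The proof consists of a one-step
  inclusion and a shift of the previous solution.
\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{obust} model predictive control (MPC) keeps an
uncertain system within its constraints by optimizing over a tube of
sets that encloses every possible trajectory
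\cite{Langson,Mayne05}. For nonlinear systems, boxes are convenient
cross-sections, since they can be propagated by interval arithmetic
\cite{Limon} or by mixed monotonicity \cite{Heinlein}.

Under output feedback the tube must also account for estimation error
\cite{Mayne06,Koehler21}. Interval observers serve this purpose for
linear plants in \cite{Souza}. Brown, Khajenejad, Suresh and
Mart{\'\i}nez \cite{Brown} extend that approach to nonlinear
plants. Their main result \cite[Theorem~1]{Brown} asserts that initial
feasibility implies feasibility and constraint satisfaction at all
times. Its argument builds decomposition functions, analyzes the
observer and the predictor over arbitrarily many steps, and then
compares a newly propagated tube with the old one. That comparison does
not preserve the terminal constraint, which is imposed on the midpoint
of a box.

The shortest feasibility proofs that we know reuse the old tube
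unchanged; see \cite[Theorem~1]{Koehler19} and \cite{Villanueva}, and
the earlier use of a free initial condition in \cite{Mayne05}. We
borrow this device. Those proofs, like that of
\cite[Theorem~2]{Heinlein}, assume a measured state and terminal
ingredients that are robustly invariant. Neither is available in
\cite{Brown}.

\textit{Statement of Contributions.} Theorem~1 of \cite{Brown} cannot
be proved as printed, and Section~\ref{sec:examples} gives two
counterexamples. We prove both of its conclusions, for the same plants
and the same predictor, after the following corrections.
\begin{enumerate}
\item The terminal controller leaves an input margin, as is customary
  in tube MPC \cite{Mayne05,Mayne06}. This hypothesis cannot be
  dropped.
\item The last predicted box must have \emph{some} point in the
  terminal set, which need not be its midpoint. With the midpoint, the
  theorem fails even when the margin holds.
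\item The width bound in the terminal assumption of \cite{Brown} is
  defined precisely and imposed on the last boxes.
\item Two inconsistent signs are corrected, and the point estimate is
  clipped to the interval estimate.
\end{enumerate}
The proof rests on two observations. First, the measurement cancels
when the interval observer is subtracted from the point observer, so
the old tube is still a valid initialization. Second, a box containing
a point of the terminal set can be steered to a box containing the
nominal successor of that point. We need no decomposition functions, no
bound on the observer width, no multi-step enclosure and no comparison
of tubes. The whole argument is Proposition~\ref{prop:step} and
Theorem~\ref{thm:main}.

Two complements follow. Proposition~\ref{prop:width} derives the width
bound from the gain assumption of \cite{Brown}, after one term of the
predictor is replaced. Theorem~\ref{thm:mid} retains the midpoint
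constraint under a stronger terminal assumption. We do not treat the
separate stability statement \cite[Theorem~2]{Brown}.

\emph{Notation:} Inequalities and absolute values are entrywise, $\one$
is the vector of ones, and $\rho$ is the spectral radius. For sets,
$T\pm T'=\{t\pm t': t\in T,\ t'\in T'\}$. We write
$\Ball=\{x:|x|\le\Delta\one\}$. The subscripts $k,\ell$ denote times,
and $i,j$ denote components.

\section{Preliminaries}
A \emph{box} $Z$ is a product of nonempty compact intervals. Its vector
of widths is $\delta(Z)$ and its midpoint is $\midp Z$. A sum of boxes
is a box, and widths and midpoints add.

The \emph{hull} $[T]$ of a nonempty bounded set $T$ is the smallest box
containing it. Taking hulls preserves inclusions and commutes with
translation and negation. For a matrix $M$ and a box $Z$, maximizing
and minimizing each row shows that $[MZ]$ has midpoint $M\midp Z$ and
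width $|M|\delta(Z)$. No other interval analysis is used.

\section{Problem Formulation}
\subsection{System Dynamics}
The plant is
\begin{equation}
  \label{eq:system}
  x_{k+1}=f(x_k)+Bu_k+w_k,\qquad y_k=Cx_k+v_k,
\end{equation}
where $f:\real^n\to\real^n$ is continuous and the noises lie in known
boxes, $w_k\in W$ and $v_k\in V$. Put $\hat w=\midp W$.

\subsection{Control Objective}
Given sets $\X$ and $\U$, the controller must use the outputs to ensure
$x_k\in\X$ and $u_k\in\U$ for every $k$ and every noise
realization. Neither set has to be convex.

\subsection{System Assumptions}
The next two assumptions are those of \cite{Brown}.
\begin{assumption}
  \label{ass:jac}
  At each $x\in\X$, the function $f$ is differentiable and
  $\underline J\le J_f(x)\le\overline J$.
\end{assumption}
Following \cite{Khajenejad}, choose
$A_{ij}\in\{\underline J_{ij},\overline J_{ij}\}$ and set
$\mu(x)=f(x)-Ax$. Let $S=\underline J+\overline J-2A$ and $F=|S|$, so
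that $F$ is the matrix $\overline F_\mu$ of \cite{Brown}. On $\X$, the
$(i,j)$ entry of the Jacobian of $\mu$ lies between $0$ and
$S_{ij}$. If $x$ and $\xi$ lie in a box $Z\subseteq\X$, the mean value
theorem therefore gives
\begin{equation}
  \label{eq:mvt}
  \mu_i(\xi)-\mu_i(x)=\sum_j S_{ij}\theta_{ij}(\xi_j-x_j),
  \quad \theta_{ij}\in[0,1].
\end{equation}
Fix gains $K$ and $L$, and write $A_K=A-BK$ and $A_L=A-LC$.
\begin{assumption}
  \label{ass:gain}
  $\rho(|A_K|+F)<1$ and $\rho(|A_L|+F)<1$.
\end{assumption}
This assumption serves only to construct a width bound.

\section{Interval Observer and Predictor}
\subsection{Interval Observer}
The controller stores a box $X_k$ and a point $\hat x_k\in X_k$. It
applies $u_k=u'-K\hat x_k$, where $u'$ is a feedforward input. With
$\Omega=W-[LV]$ and $\hat\omega=\midp\Omega$, the two observers of
\cite{Brown} are
\begin{align}
  \tilde X_{k+1}&=[A_LX_k]+[\mu(X_k)]+Bu_k+Ly_k+\Omega,
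  \label{eq:obsbox}\\
  \tilde x_{k+1}&=A_L\hat x_k+\mu(\hat x_k)+Bu_k+Ly_k+\hat\omega.
  \label{eq:obspoint}
\end{align}
Given the box $Z^+$ predicted for time $k+1$, we then set
\begin{equation}
  \label{eq:clip}
  X_{k+1}=\tilde X_{k+1}\cap Z^+,\quad
  \hat x_{k+1}=\operatorname{proj}_{X_{k+1}}(\tilde x_{k+1}).
\end{equation}
The intersection is in \cite{Brown}. The projection, which clips each
component to its interval, is our addition; Section~\ref{sec:aux}
explains its purpose.

\subsection{Interval Predictor}
The predictor acts on pairs $(Z,E)$ of boxes, meant to enclose $x$ and
$\hat x-x$. The \emph{successor} of $(Z,E)$ under $u'$ is
\begin{equation}
  \label{eq:pred}
  \begin{aligned}
    Z^+&=[A_KZ]-[BKE]+[\mu(Z)]+Bu'+W,\\
    E^+&=[A_LE]+G+\hat\omega-\Omega,
  \end{aligned}
\end{equation}
where $G$ is fixed throughout to be one of
\[
  G_1=[\mu(Z+E)]-[\mu(Z)],\qquad G_2=[SE].
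\]
The choice $G_1$ gives the predictor of \cite{Brown}. Indeed, the
decomposition function constructed there evaluates each $\mu_i$ at the
vertices where it is largest and smallest, so on boxes in $\X$ it
computes the hull.

Suppose that $Z\subseteq\X$ and $0\in E$. For either choice of $G$,
\begin{equation}
  \label{eq:G}
  x,\xi\in Z,\ \ \xi-x\in E\ \Longrightarrow\ \mu(\xi)-\mu(x)\in G.
\end{equation}
For $G_1$ this holds because $\xi\in Z+E$. For $G_2$ it follows from
\eqref{eq:mvt}, because the vector $(\theta_{ij}(\xi_j-x_j))_j$ lies in
$E$ for each $i$. Taking $\xi=x$ gives $0\in G$, and hence
\begin{equation}
  \label{eq:zero}
  0\in E^+.
\end{equation}

\begin{defn}
  The pair $(Z,E)$ \emph{covers} $(X,\hat x)$ if
  $\hat x\in X\subseteq Z$ and $\hat x-X\subseteq E$. In particular,
  $0\in E$.
\end{defn}

\begin{prop}
  \label{prop:step}
  Let Assumption~\ref{ass:jac} hold. Suppose that $x_k\in X_k$, that
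  $(Z,E)$ covers $(X_k,\hat x_k)$, and that $Z\subseteq\X$. Apply
  $u_k=u'-K\hat x_k$ and update by
  \eqref{eq:obsbox}--\eqref{eq:pred}. Then $x_{k+1}\in X_{k+1}$, and
  $(Z^+,E^+)$ covers $(X_{k+1},\hat x_{k+1})$.
\end{prop}
\begin{proof}
  Write the next state in two ways:
  \begin{align*}
    x_{k+1}&=A_Lx_k+\mu(x_k)+Bu_k+Ly_k+(w_k-Lv_k)\\
           &=A_Kx_k-BK(\hat x_k-x_k)+\mu(x_k)+Bu'+w_k.
  \end{align*}
  Term by term, the first expression lies in $\tilde X_{k+1}$ and the
  second in $Z^+$. Thus $x_{k+1}\in X_{k+1}\subseteq Z^+$.

  Subtracting \eqref{eq:obsbox} from \eqref{eq:obspoint} cancels $u_k$
  and $y_k$, so \eqref{eq:G} gives
  \begin{align*}
    \tilde x_{k+1}-\tilde X_{k+1}
    ={}&[A_L(\hat x_k-X_k)]+[\mu(\hat x_k)-\mu(X_k)]\\
       &+\hat\omega-\Omega\ \subseteq\ E^+.
  \end{align*}
  For $x\in X_{k+1}$, clipping puts each component of $\hat x_{k+1}-x$
  between $0$ and the same component of $\tilde x_{k+1}-x$. The box
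  $E^+$ contains both $0$ and $\tilde x_{k+1}-x$, so it contains
  $\hat x_{k+1}-x$.
\end{proof}

\subsection{Prediction Widths}
The terminal assumption of \cite{Brown} involves a number $\Delta^z$
that bounds the widths of the predicted state boxes. Such a bound
depends on the initial boxes, which are decision variables, so one must
say to which pairs it applies.

\begin{defn}
  A family $\Pc$ of pairs is \emph{$\Delta$-bounded} if each
  $(Z,E)\in\Pc$ satisfies $\delta(Z)\le\Delta\one$ and $0\in E$ and,
  when $Z\subseteq\X$, has all its successors in $\Pc$.
\end{defn}

The next result provides such a family for any prescribed initial
widths $d_0$. It uses the comparison matrix of \cite{Brown}:
\[
  M=\begin{bmatrix}|A_K|+F&|BK|\\0&|A_L|+F\end{bmatrix},\qquad
  b=\begin{bmatrix}\delta(W)\\ \delta(\Omega)\end{bmatrix}.
\]
\begin{prop}
  \label{prop:width}
  Let Assumptions~\ref{ass:jac} and~\ref{ass:gain} hold, and take
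  $G=G_2$. For $d_0\ge0$ put $d=(I-M)^{-1}(b+d_0)$. Then $d\ge d_0$,
  and the pairs with $0\in E$ and $(\delta(Z),\delta(E))\le d$ form a
  $\|d\|_\infty$-bounded family.
\end{prop}
\begin{proof}
  Since $M\ge0$ and $\rho(M)<1$, we have
  $d=\sum_{t\ge0}M^t(b+d_0)\ge d_0$. If $Z\subseteq\X$, then
  \eqref{eq:mvt} gives $\delta([\mu(Z)])\le F\delta(Z)$. The widths of
  a successor are therefore at most $Md+b=d-d_0\le d$, and $0\in E^+$
  by \eqref{eq:zero}.
\end{proof}
For $G_1$, Assumption~\ref{ass:gain} does not bound the widths
(Section~\ref{sec:aux}). For that predictor the existence of the bound
has to be read as part of the terminal assumption.

\section{Output-feedback MPC}
\subsection{Cost function}
For a horizon $N\ge1$, the cost of \cite{Brown} is
\[
  V_N=\sum_{\ell=0}^{N-1}c(\midp Z_\ell,u'_\ell)+V_f(\midp Z_N).
\]
Our results hold for any cost and do not require optimality.

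\subsection{Terminal region and controller}
\begin{assumption}
  \label{ass:term}
  There are a $\Delta$-bounded family $\Pc$, a set $\X_f$ and a map
  $K_f$ such that, for every $p\in\X_f$,
  \begin{enumerate}
  \item[(a)] $p^+\triangleq f(p)+BK_f(p)+\hat w\in\X_f$;
  \item[(b)] $p+\Ball\subseteq\X$;
  \item[(c)] $K_f(p)+[K\Ball]\subseteq\U$.
  \end{enumerate}
\end{assumption}
Assumption~3 of \cite{Brown} consists of (a), (b) and
$K_f(p)\in\U$. Condition (c) is the added input margin.

\subsection{Optimization problem}
At time $k$, minimize $V_N$ over the stages $(Z_\ell,E_\ell,u'_\ell)$,
$0\le\ell\le N$, subject to
\begin{subequations}
  \label{eq:mpc}
  \begin{align}
    &(Z_0,E_0)\text{ covers }(X_k,\hat x_k),\label{eq:init}\\
    &(Z_{\ell+1},E_{\ell+1})=(Z_\ell^+,E_\ell^+)\text{ under }u'_\ell,
      \quad \ell<N,\label{eq:dyn}\\
    &Z_\ell\subseteq\X,\quad u'_\ell-[KZ_\ell]\subseteq\U,
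      \quad \ell\le N,\label{eq:stage}\\
    &(Z_N,E_N)\in\Pc,\quad Z_N\cap\X_f\ne\emptyset.\label{eq:term}
  \end{align}
\end{subequations}
Algorithm~\ref{alg:mpc} is the resulting controller.

\begin{algorithm}[t]
  \caption{Corrected scheme at time $k$}
  \label{alg:mpc}
  \begin{algorithmic}[1]
    \State Select a feasible point of \eqref{eq:mpc}, such as a
    minimizer.
    \State Apply $u_k=u'_0-K\hat x_k$.
    \State Obtain $(X_{k+1},\hat x_{k+1})$ from
    \eqref{eq:obsbox}--\eqref{eq:clip} with $Z^+=Z_1$.
  \end{algorithmic}
\end{algorithm}

\begin{rem}
  The predictor of \cite{Brown} is derived for the feedback $-K\hat x$
  and the error $\hat x-x$. However, the algorithm and input constraint
  there use $+K$, and the error box is initialized with $X_k-\hat
  x_k$. These are the two signs we have corrected.

  Apart from the signs, no feasible point is lost. Suppose, as in
  \cite{Brown}, that $\Delta=\Delta^z$ bounds the state widths in all
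  predictions from feasible initial pairs. Let $\Pc$ consist of those
  pairs and all pairs obtained by repeatedly taking successors of pairs
  with $Z\subseteq\X$. By \eqref{eq:zero}, this family is
  $\Delta$-bounded. A box contains its midpoint, so every feasible
  point of the sign-corrected problem of \cite{Brown} satisfies
  \eqref{eq:mpc}.
\end{rem}

\subsection{Feasibility and constraint satisfaction}
\begin{thm}
  \label{thm:main}
  Let Assumptions~\ref{ass:jac} and~\ref{ass:term} hold, with either
  choice of $G$, and let $x_0,\hat x_0\in X_0$. Suppose that
  \eqref{eq:mpc} is feasible at $k=0$. Then, under
  Algorithm~\ref{alg:mpc} and for every noise realization,
  \eqref{eq:mpc} is feasible, $x_k\in\X$ and $u_k\in\U$ for all
  $k\ge0$.
\end{thm}
\begin{proof}
  \emph{Extension.} Let $(Z,E)$ satisfy \eqref{eq:term}. Pick
  $p\in Z\cap\X_f$ and set $u'=K_f(p)+Kp$. Since
  $Z\subseteq p+\Ball$, conditions (b) and (c) give
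  \[
    Z\subseteq\X,\qquad u'-[KZ]=K_f(p)+[K(p-Z)]\subseteq\U.
  \]
  The successor lies in $\Pc$, and since $p\in Z$ and $0\in E$,
  \[
    p^+=A_Kp+\mu(p)+Bu'+\hat w\in Z^+.
  \]
  By (a), $Z^+$ meets $\X_f$. Thus every pair satisfying
  \eqref{eq:term} has an input for which \eqref{eq:stage} holds and the
  successor again satisfies \eqref{eq:term}.

  \emph{Shift.} Suppose that $x_k\in X_k$ and that a feasible point has
  been selected at time $k$. Both $x_k$ and $\hat x_k$ lie in $Z_0$, so
  \eqref{eq:stage} gives $x_k\in\X$ and $u_k\in\U$. By
  Proposition~\ref{prop:step}, $x_{k+1}\in X_{k+1}$ and $(Z_1,E_1)$
  satisfies \eqref{eq:init} at time $k+1$. Delete stage $0$, replace
  $u'_N$ by the extension input of $(Z_N,E_N)$, and append the
  successor with its own extension input. The result is feasible at
  time $k+1$, and the theorem follows by induction.
\end{proof}

The original midpoint constraint can be kept if $\X_f$ absorbs the
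drift of the midpoint caused by $\mu$.

\begin{thm}
  \label{thm:mid}
  In the setting of Theorem~\ref{thm:main}, suppose also that
  $\delta(E)\le\Delta\one$ on $\Pc$, and that $p^++\eta\in\X_f$
  whenever $p\in\X_f$ and $|\eta|\le\frac{\Delta}{4}F\one$. Then
  Theorem~\ref{thm:main} holds with $Z_N\cap\X_f\ne\emptyset$ replaced
  by $\midp Z_N\in\X_f$.
\end{thm}
\begin{proof}
  Only the extension changes. Put $p=\midp Z$, $q=\midp E$ and
  $u'=K_f(p)+K(p+q)$. As $0\in E$, we have
  $|q|\le\frac{\Delta}{2}\one$. Hence $p+q-Z\subseteq\Ball$, and
  \eqref{eq:stage} follows from (b) and (c). The successor lies in
  $\Pc$, and $\midp Z^+=p^++\eta$, where $\eta$ is the midpoint of
  $[\mu(Z)]-\mu(p)$. This box contains $0$, and by \eqref{eq:mvt} it
  lies between $\pm\frac{\Delta}{2}F\one$. Therefore
  $|\eta|\le\frac{\Delta}{4}F\one$.
\end{proof}
For a linear plant one can take $F=0$, and the condition on $\eta$ is
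then just (a).

\section{Examples}
\label{sec:examples}
All examples are scalar, with $B=C=1$ and $X_0=\{0\}$. We abbreviate
$\delta^z=\delta(Z)$ and $\delta^e=\delta(E)$. The first two refute
\cite[Theorem~1]{Brown}, with either the printed or the corrected
signs. In both, $W=[-1,1]$, $V=\{0\}$, $\X_f=\{0\}$ and
$f(0)=K_f(0)=0$, so (a) holds.

\subsection{The Input Margin Cannot Be Dropped}
For any $N\ge1$, put $g=1/(4N)$ and $\Delta=2g^{-2}$. Take $f(x)=x$,
$A=1$, $F=0$, $K=L=g$, $\U=[-\frac12,\frac12]$ and
$\X=[-2\Delta,2\Delta]$. Assumptions~\ref{ass:jac} and~\ref{ass:gain}
and condition (b) hold. The widths obey
\[
  \delta^z_{\ell+1}=(1-g)\delta^z_\ell+g\delta^e_\ell+2,\quad
  \delta^e_{\ell+1}=(1-g)\delta^e_\ell+2.
\]
At any feasible point, the input constraint gives
$\delta^z_0,\delta^z_1\le g^{-1}$, and so $\delta^e_0\le
g^{-2}$. Since $g^{-1}\ge2$, the recursion preserves the bounds
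$\delta^z\le2g^{-2}$ and $\delta^e\le g^{-2}$. Thus $\Delta$ bounds all
predictions from all feasible initial pairs, and every assumption of
\cite[Theorem~1]{Brown} holds.

At $k=0$, take $Z_0=E_0=\{0\}$ and all $u'_\ell=0$. The boxes are
centered at $0$ and, by induction, have widths at most $2\ell$. The
input boxes lie in $[-\frac14,\frac14]$, so this point is feasible. Yet
if $w_k=1$ for all $k$, then \emph{any} inputs in $\U$ give
$x_k\ge k/2$, and the state leaves $\X$.

\subsection{The Midpoint Constraint Fails Despite the Margin}
Let $f(x)=\frac14(\sqrt{1+x^2}-1)$, so that $|f'|\le\frac14$. Take
$A=-\frac14$, $F=\frac12$, $K=L=0$, $N=1$, $\X=\real$ and
$\U=[-0.1,0.1]$. Assumptions~\ref{ass:jac} and~\ref{ass:gain} and
conditions (b) and (c) hold. The function $\mu$ is increasing, and $f$
is even and convex. For $Z_0=[\alpha,\beta]$ and $u'_0\in\U$ we
therefore get
\[
  \midp Z_1=u'_0+\tfrac12\bigl(f(\alpha)+f(\beta)\bigr)
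  \ge f(\delta^z_0/2)-0.1.
\]
Since $f(1)>0.1$, the constraint $\midp Z_1=0$ forces
$\delta^z_0<2$. Moreover,
$\delta^z_{\ell+1}\le\frac34\delta^z_\ell+2$, so $\Delta=8$ is a valid
width bound.

At $k=0$, the choice $Z_0=E_0=\{0\}$ with zero inputs is
feasible. Whichever feasible point is used, $X_1=u_0+W$ has width
$2$. The problem with the midpoint constraint is thus infeasible at
$k=1$.

\subsection{Clipping and the Width Bound}
\label{sec:aux}
Take $f(x)=x$, $A=K=L=1$, $W=\{0\}$, $V=[-1,1]$, $Z_0=E_0=\{0\}$ and
$u'_0=0$. Then $X_1=\{0\}$, whereas $\tilde x_1=v_0$. Without clipping,
the point estimate can leave the state box, and the input box in
\eqref{eq:stage} need not contain the applied input.

Finally, take $f(x)=\frac32x$, $\X=\real$, $\underline J=A=K=L=1$ and
$\overline J=\frac32$. Assumption~\ref{ass:gain} holds with
$F=\frac12$. With $G_1$, however,
\[
  \delta^z_{\ell+1}\ge\tfrac12\delta^z_\ell+\delta^e_\ell,\qquad
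  \delta^e_{\ell+1}\ge\delta^z_\ell+\tfrac12\delta^e_\ell,
\]
so nonzero widths diverge. This contradicts the bound in
\cite[Proposition~5]{Brown}, whose comparison matrix omits a lower-left
block $2F$. It is the reason Proposition~\ref{prop:width} uses $G_2$.

\section{Conclusion and Future Work}
The feasibility theorem of \cite{Brown} fails as printed. For the
corrected scheme, given a width bound and a terminal input margin, both
of its conclusions follow from one inclusion and one shift. Nominal
invariance of the terminal set suffices, because the last box has to
carry only one nominal point. It remains to find costs for which the
corrected scheme is also stabilizing, and to determine how far the
input margin can be reduced.

\end{document}
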